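# WHEN IS A NONPARAMETRIC AUTOREGRESSION A REGRESSION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary series on the circle follows a nonlinear autoregression of order $d\ge2$, whose regression function has Hölder smoothness $k$. We show that the series is asymptotically equivalent, in Le Cam's sense, to regression on an independent random design when $k>k_d$, and that the Le Cam distance tends to one when $k<k_d$. The threshold is
$$k_2=\frac{\sqrt{17}-3}{2},\qquad k_3=\frac{\sqrt{177}-9}{4},\qquad k_4=\sqrt{21}-3,\qquad k_d=\frac d2-\frac2d\quad(d\ge5).$$
It lies strictly below the value $d/2$ that governs white noise approximations. Equivalence is proved on neighborhoods that an estimator reaches and, in a second form, on the whole Hölder ball.

*Key words and phrases:* Asymptotic equivalence, nonparametric autoregression, overlapping lags, random design, soft local times.

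## 1. Introduction

Let $\mathbb T=\mathbb R/\mathbb Z$ and let $\{X_t\}$ be the stationary solution of
$$X_t=\theta(X_{t-1},\dots,X_{t-d})+\varepsilon_t\pmod 1,$$
where the $\varepsilon_t$ are independent with a known density $q$, and $\theta:\mathbb T^d\to\mathbb R$ is unknown. Set $Y_t=X_t$, $\boldsymbol X_t=(X_{t-1},\dots,X_{t-d})$ and $Z_t=(Y_t,\boldsymbol X_t)$.

Truong (1994) proved that local polynomial estimators attain, for mixing series, the rates found by Stone (1982) for random samples. He went on to ask about local medians, cross-validation and lag selection. A single question lies behind all of these: can a time series be treated as a random sample in every statistical problem?

Truong's first example is the lagged design above. For $d\ge2$ it violates his Condition 3, which requires a conditional density of $\boldsymbol X_j$ given $\boldsymbol X_0$, because consecutive lag vectors share $d-1$ coordinates. In a rate calculation this overlap affects only finitely many covariances. We show that it can change the experiment as a whole, and we determine when it does.

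Robinson (1983) and Neumann and Kreiss (1998) showed that particular estimators behave alike in autoregression and regression. The closest earlier result is due to Grama and Neumann (2006), who proved local equivalence of the two experiments on the real line for $d=1$ and $k>5/2$. Regression is in turn approximated by white noise when $k>d/2$; see Brown and Low (1996), Brown *et al.* (2002) and Reiß (2008). That approximation breaks down at the critical smoothness (Brown and Zhang (1998)). Our threshold is lower, and our proof of equivalence uses no Gaussian approximation.

For $d\ge2$, let $k_d$ be the unique root in $(0,d/2)$ of
$$(d-2k)\Big(1+\frac{2(d-1)}{\kappa}\Big)=4,\qquad \kappa=\min(k,2).\tag{1.1}$$
Its values are listed in the abstract, and $(d-1)/2<k_d<d/2$.

*Example 1 (Two lags).* For $d=2$, equivalence holds above $k_2=0.5615\ldots$ and fails below it.

*Example 2 (Bounded derivatives).* Suppose $k$ is an integer, as in Truong (1994). Then equivalence holds if and only if $d\le2k$. A twice differentiable autoregression is thus equivalent to a regression with four lags, but not with five.

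Section 2 defines the experiments and Section 3 states the results. Section 4 explains the threshold and lists open questions. The proofs occupy Section 5.

## 2. Statistical experiments

For experiments $\mathcal E=(P_\theta)$ and $\mathcal F=(Q_\theta)$, the deficiency of $\mathcal E$ with respect to $\mathcal F$ is
$$\inf_K\sup_\theta\sup_A|P_\theta K(A)-Q_\theta(A)|,$$
where $K$ ranges over Markov kernels. The Le Cam distance $\Delta(\mathcal E,\mathcal F)\le1$ is the larger of the two deficiencies. It bounds the difference between attainable risks for every loss with values in $[0,1]$; see Le Cam and Yang (2000). We write $\mathcal E\otimes\mathcal F$ for independent observation of both experiments.

Let $\psi_\theta$ be the density of $\boldsymbol X_t$. Four experiments will be compared.

- $\mathcal T(n)$ observes the time series $Z_1,\dots,Z_n$.
- $\mathcal R(n)$ observes $n$ independent pairs $(Y,\boldsymbol X)$ with $Y=\theta(\boldsymbol X)+\varepsilon \pmod 1$, where $\boldsymbol X$ has the fixed density $\psi_{\theta_0}$.
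- $\mathcal S(n)$ observes $n$ independent copies of $Z_1$.
- $\mathcal M(n)$ observes $n$ independent copies of $\boldsymbol X_1$.

The likelihood of $\mathcal S(n)$ contains the factor $\prod\psi_\theta(\boldsymbol X_i)$, which that of the series lacks. We therefore compare $\mathcal S(n)$ with $\mathcal T(n)\otimes\mathcal M(n)$.

## 3. Optimal smoothness conditions

Assume $d\ge2$. The space $C^k$ consists of the functions whose derivatives of order $\lceil k\rceil-1$ are Hölder continuous with exponent $k-\lceil k\rceil+1$.

CONDITION 1. The function $\theta$ belongs to $\Theta=\{\theta:\|\theta\|_{C^k}\le M\}$, where $k,M>0$.

CONDITION 2. The density $q$ is positive, infinitely differentiable and not constant on $\mathbb T$.

A *box* $B$ is a product of arcs, and $|B|$ is its volume. For $\theta_0\in\Theta$, let $\Theta_n(\theta_0)$ be the set of $\theta\in\Theta$ such that
$$|P_\theta(Z_1\in B)-P_{\theta_0}(Z_1\in B)|\le(\log n)^5(|B|/n)^{1/2}\quad\text{for all boxes }B.$$

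THEOREM 3.1. *Suppose Conditions 1 and 2 hold and $k>k_d$. There is $c>0$ such that, uniformly in $\theta_0\in\Theta$,*
$$\Delta(\mathcal T(n),\mathcal R(n))=O(n^{-c})\quad\text{on }\Theta_n(\theta_0).$$
*Moreover, some estimator $\hat\theta$ based on the series satisfies $\inf_\Theta P_\theta(\theta\in\Theta_n(\hat\theta))\to1$.*

THEOREM 3.2. *Under the same assumptions there is $c>0$ such that*
$$\Delta(\mathcal S(n),\mathcal T(n)\otimes\mathcal M(n))=O(n^{-c})\quad\text{on all of }\Theta.$$

THEOREM 3.3. *Suppose Conditions 1 and 2 hold and $k<k_d$. Take $\theta_0=0$. On $\Theta_n(0)$, the deficiencies of $\mathcal R(n)$ and of $\mathcal S(n)$ with respect to $\mathcal T(n)$ tend to one. In particular, the distances in Theorems 3.1 and 3.2 tend to one.*

## 4. Discussions

Equation (1.1) has the following heuristic meaning. Design points are about $H=n^{-1/d}$ apart, and the oscillations of $\theta$ at this scale carry total information $nH^{2k}$. Randomly displacing all responses by $\sigma$ and all design points by $uH$ destroys a fraction $\sigma^2+u^\kappa$ of this information. The loss goes unnoticed if the fraction is below $(nH^{2k})^{-1/2}$.

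To arrange independent pairs into a trajectory, each pair needs a successor within the allowed displacement. A successor must match one response and $d-1$ design coordinates, so there are about $n\sigma(uH)^{d-1}$ candidates. This number passes through one at $k_d$.

The main difficulty is that the displacements must preserve the much larger information at coarser scales. We offset each displacement by moving nearby observations, so that the local polynomial sufficient statistics stay exactly fixed. We also read the series backwards in time, which makes its transition density smooth in one of the conditioning variables.

Several ingredients are borrowed. Soft local times are due to Popov and Teixeira (2015). Treating a random design one scale at a time follows Brown *et al.* (2002) and Reiß (2008). Lemma 5.3 is a Poisson form of hiding simulated observations among real ones; see Axelrod *et al.* (2022). The passage from local to global equivalence is the sample splitting argument of Nussbaum (1996).

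The following questions are not settled here.

1. What happens at $k=k_d$?
2. The circle keeps the design density bounded away from zero. Is the threshold the same on the real line, where the tails contain few observations?
3. What is the threshold for nonconsecutive lags, or for the bivariate feedback systems in Truong's second example?

## 5. Proofs

For $z=(z_0,\dots,z_D)$ write $z^+=(z_0,\dots,z_{D-1})$ and $z^-=(z_1,\dots,z_D)$. Thus $Z_t^-=\boldsymbol X_t$ and $Z_t^+=\boldsymbol X_{t+1}$. The supremum norm is $\|\cdot\|$. A quantity is *negligible* if it is $O(n^{-A})$, where $A$ can be made as large as we wish.

A family $p_\theta$ on $\mathbb T^{1+D}$ is *regular* if it is bounded away from zero and each $\partial_0^jp_\theta$, $j\ge0$, is bounded in $C^k$, uniformly in $\theta$. Here $\partial_0$ acts on the first coordinate.

Let $\mathsf P_\theta$ be the transition operator of $\boldsymbol X_t$:
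$$(\nu\mathsf P_\theta)(z^+)=\int\nu(z^-)\,q(z_0-\theta(z^-))\,dz_d.$$
The $d$-step transition density is a product of $d$ factors $q(\cdot-\theta(\cdot))$. It is bounded above and below, bounded in $C^k$, and smooth in the most recent coordinate. Hence $\psi_\theta$ is regular, the series is geometrically $\phi$-mixing, and
$$\|\nu\mathsf P_\theta^j\|\le Ce^{-cj}\|\nu\|\quad\text{if }\textstyle\int\nu=0.\tag{5.1}$$

Let $U_1,\dots,U_\ell$, $\ell\le n$, be i.i.d. or of the form $\varphi(Z_t)$, with $|U_t|\le1$ and $EU_t^2\le Cv$. Let the $\xi_t$ be all equal to one, or be standard exponential variables independent of each other and of the $U_t$. Except with negligible probability,
$$\Big|\sum\xi_tU_t-\ell EU_1\Big|\le C(\log n)^4\big((\ell v)^{1/2}+1\big).\tag{5.2}$$
To see this, split the indices into residue classes modulo $\lceil\log^2n\rceil$. Each class is at negligible total variation distance from an independent sample, and Bernstein's inequality applies.

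**Conventions for the equivalence proofs.** Assume $k>k_d$ and $\theta\in\Theta_n(\theta_0)$. Fix a small $\gamma>0$, to be chosen last.

- We write $a\preceq b$ if $a\le C_\gamma n^{C\gamma}b$, with $C$ independent of $\gamma$. Multiplicative constants elsewhere may depend on $\gamma$.
- We write $\mathcal E\approx\mathcal F$ if $\Delta(\mathcal E,\mathcal F)\preceq n^{-c}$, with $c>0$ independent of $\gamma$. A chain of $O(n^{C\gamma})$ such relations is again such a relation.
- A *polynomial* has degree at most a large constant, depending on $\gamma$, in each variable.
- *Known* means not depending on $\theta$.

Put
$$f=\psi_{\theta_0},\qquad f_j=f\mathsf P_\theta^j,\qquad f_\infty=\psi_\theta,\qquad r=n^{-1/(3d+6)}.$$
The $f_j$ are regular, uniformly in $j$. Call two functions *near* if their integrals over every box $B$ differ by $\preceq(|B|/n)^{1/2}$. The same bound then holds after multiplication by a polynomial bounded by one on $B$. Indeed, such a polynomial is a signed mixture of indicators of sub-boxes, with bounded total weight.

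LEMMA 5.1. *Each $f_j$, $0\le j\le\infty$, is near $f$, uniformly in $j$. The functions $f_j$ and $q(z_0-\theta(z^-))$ are within $Cr$, in supremum norm, of their versions at $\theta_0$.*

PROOF. Let $\nu$ be the difference of two regular functions on $\mathbb T^d$ that are near. We claim that
$$\Big|\int_B\varphi\nu\Big|\preceq\|\varphi\|_{C^k}(|B|/n)^{1/2}.\tag{5.3}$$
Expand $\nu(x,s)=\sum_\omega\nu_\omega(s)e^{2\pi i\omega x}$ in the first coordinate. The terms with $|\omega|>n^\gamma$ have a uniformly negligible sum. For the others, integration by parts shows that $\nu_\omega$ is near zero on $\mathbb T^{d-1}$.

Write $B=I\times B'$. The function $\int_I\varphi(x,\cdot)e^{2\pi i\omega x}dx$ is a sum over $l\ge0$ of piecewise polynomials on dyadic cubes of side $2^{-l}$, of size $O(2^{-lk}|I|\,\|\varphi\|_{C^k})$. By the Cauchy–Schwarz inequality over these cubes, term $l$ contributes
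$$\preceq2^{-l(k-(d-1)/2)}|I|\,\|\varphi\|_{C^k}(|B'|/n)^{1/2}.$$
Since $k>(d-1)/2$, (5.3) follows.

Taking $\varphi=\int_Iq(y-\theta(\cdot))dy$ and the box $B'\times\mathbb T$ shows that $\nu\mathsf P_\theta$ is near zero. Now $f-\psi_\theta$ is near zero by assumption, so $f_j-\psi_\theta=(f-\psi_\theta)\mathsf P_\theta^j$ is near zero for $j\le d$. For $j>d$, apply (5.3) on $\mathbb T^d$ to $\varphi(x)=P(\boldsymbol X_j\in B\mid\boldsymbol X_0=x)$, whose $C^k$ norm is $O(|B|)$.

Finally, all the densities involved are Hölder continuous with exponent $1/2$. Averaging over cubes of side $n^{-1/(d+2)}$ shows that near densities on $\mathbb T^d$ or $\mathbb T^{d+1}$ differ by $\preceq n^{-1/(2d+4)}$. Apply this to $f_j$ and to the density of $Z_1$. □

The next lemma is the soft local time construction of Popov and Teixeira (2015, Section 4).

LEMMA 5.2. *Take a Poisson process of pairs (point, height) with intensity $\mu\otimes\mathrm{Leb}$ on $E\times[0,\infty)$. At step $t=1,\dots,\ell$, choose a function $a_t\ge0$ with $0<\mu(a_t)<\infty$, using the earlier steps and independent randomness. Raise the graph of $\sum_{i<t}\xi_ia_i$ by the smallest multiple $\xi_ta_t$ that makes it meet a new point, and select that point.*

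*Given the past, the selected point has law $a_t\mu/\mu(a_t)$, and $\xi_t$ is an independent exponential variable with rate $\mu(a_t)$. Given all the steps, on the event $\sum\xi_ta_t\le\lambda$, the unselected points below the graph of $\lambda$ form a Poisson process with intensity $(\lambda-\sum\xi_ta_t)\mu$.*

On that event only the points below $\lambda$ are used. They are obtained from a Poisson process with intensity $\lambda\mu$ by assigning uniform heights.

From now on $1/r\le N\le n$. For a regular family $p_\theta$ and a known function $\lambda$, let $\mathcal P(\lambda)$ observe a Poisson process with intensity $\lambda p_\theta$. By thinning and superposition, $\mathcal P(\lambda+\lambda')$ is equivalent to $\mathcal P(\lambda)\otimes\mathcal P(\lambda')$. The total variation distance between Poisson processes with intensities $\lambda\mu$ and $\lambda'\mu$ is at most
$$\Big(\int(\sqrt\lambda-\sqrt{\lambda'})^2d\mu\Big)^{1/2}.\tag{5.4}$$

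LEMMA 5.3. *Suppose $\|p_\theta-p_{\theta_0}\|\le Cr$, $\lambda\asymp N$, and $W$ is known with $\|W\|=o(N)$. Then*
$$\Delta(\mathcal P(\lambda),\mathcal P(\lambda+W))\le Cr\|W\|/\sqrt N.$$

PROOF. Thin to intensity $(\lambda-\|W\|)p_\theta$, add a process with intensity $(\|W\|+W)p_{\theta_0}$, and use (5.4). The other direction is the same. □

Up to a negligible error, a sample of size $N$ lies between the Poisson samples of mean sizes $N\pm\sqrt N\log n$. Lemma 5.3 therefore lets us pass between fixed and Poisson sample sizes.

To change an intensity more accurately we need auxiliary observations. Let $p_\theta$ be regular on $\mathbb T^{1+D}$, and let $h\le1/4$ satisfy $h^D\ge N^{-1+3\gamma}$. Put
$$S=\mathrm{diag}(N^{-\gamma},h,\dots,h),\qquad\tau=1/\log n,\qquad m=N^{1-2\gamma}.$$
To *decorate* a point $z$, draw $\zeta$ from the normal law with mean zero and covariance $\tau^2I$, and call $o=z-S\zeta$ its *anchor*. Then attach a Poisson *cloud* with intensity $\lambda_op_\theta$, where $\lambda_o=N^\gamma/\det S$ on $o+S[-1,1]^{1+D}$ and $\lambda_o=0$ elsewhere.

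The clouds are obtained by thinning an independent *background* $\mathcal P(\lambda)$ with $\lambda\asymp N$. This requires $\sum\lambda_o\le\lambda$. We shall decorate only samples, stretches of the series and Poisson processes, all of size $O(m)$ and with bounded densities. By (5.2), $\sum\lambda_o=o(N)$ uniformly, except with negligible probability.

Given the decorated points, the remaining background is Poisson with intensity $(\lambda-\sum\lambda_o)p_\theta$. Its law depends on the decorated points only through their collection of anchors. This gives the following principle.

(D) *Suppose a known randomization preserves the collection of anchors and transforms one decorated experiment into another with total variation error $t$. Then, in the presence of the background, the corresponding undecorated transformation is possible with error $t$ plus a negligible term.*

Indeed, one decorates, transforms, and returns the clouds to the background.

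LEMMA 5.4. *After a known randomization, and apart from an event of negligible probability given $z$, a decorated point has a known one-to-one representation $(w,z)$ in which $w$ includes the anchor. If $z$ has intensity $p_\theta$, then $(w,z)$ has intensity*
$$\mu_\theta(dw,dz)=A_\theta(dw)\,F_w(z)\,g_\theta(w,z)\,dz.$$
*As functions of $\zeta=S^{-1}(z-o)$, the factors $F_w$ and $g=g_\theta(w,\cdot)$ are defined on a fixed cube about the origin, and satisfy:*

(a) *$F_w$ is known, and each derivative of $\log F_w$ is $O(\log^2n)$;*

(b) *$g=1+O(h^k)$, and for each $\zeta$ there is a vector $\Lambda=O(h^k)$ with*
$$|g(\zeta+v)-g(\zeta)-\Lambda\cdot v|\le Ch^k(v_0^2+|v^-|^\kappa).$$

PROOF. Let $\Phi=(\Phi',\Phi'')$ list the nonconstant monomials, with $\Phi'$ listing those free of $\zeta_0$. Taylor expansion, to order $\lceil k\rceil-1$ in $\zeta^-$ and to high order in $\zeta_0$, gives
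$$\log p_\theta(o+S\zeta)=\beta_0+\beta\cdot\Phi(\zeta)+R(\zeta).$$
Here $R$, $\partial_0R$ and $\partial_0^2R$ have $C^\kappa$ norm $O(h^k)$ as functions of $\zeta^-$. Since $|v_0||v^-|^{\min(\kappa,1)}\le C(v_0^2+|v^-|^\kappa)$, the function $R$ satisfies the displayed inequality in (b).

By linear independence of monomials, the vectors $\partial_i\Phi'(\zeta)$, $i\ge1$, span their ambient space as $\zeta$ varies. So do the vectors $\partial_0\Phi''(\zeta)$. Fix finitely many points $x_1^*,\dots,x_J^*\in(-1,1)^{1+D}$ that already give both spans, and put
$$\mathsf M(x_1,\dots,x_J)=\sum_i\{\Phi(x_i)-\Phi(x_i^*)\}=(\mathsf M',\mathsf M'').$$
The inverse function theorem gives a smooth chart $(\mathsf M,\rho)$ from a neighborhood of $x^*$ onto a product of balls, where $\rho$ consists of some of the original coordinates. The Jacobian is block triangular, so the chart can be chosen with every $x_i^-$ a function of $(\mathsf M',\rho)$ alone.

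Express the cloud in the rescaled coordinates, order it at random, and split it into groups of $J$. Accept a group in the chart with probability equal to a small constant times
$$|\det\partial(\mathsf M,\rho)/\partial x|\exp(-|\mathsf M|^2/2\tau^2),$$
and reject groups outside the chart. Each group is accepted with probability at least a fixed power of $\tau$. There are of order $N^\gamma$ groups, so some group is accepted except with negligible probability. Use the first such group.

Let $w$ consist of $o$, $\rho$, $\Sigma=\mathsf M+\Phi(\zeta)$, the other cloud points, and the acceptance marks. The polynomial part of the log density of $z$ and the accepted group depends only on $w$. This gives the factorization, with
$$F_w(\zeta)=\exp\Big(-\frac{|\zeta|^2+|\Sigma-\Phi(\zeta)|^2}{2\tau^2}\Big),\qquad\log g=R(\zeta)+\sum_{i\le J}R(x_i).$$
It is valid when $\Sigma$ and $\zeta$ lie in small fixed cubes about zero. Leaving any such cubes has negligible probability.

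Property (a) is immediate. For fixed $w$, each $x_i$ is a smooth function of $\zeta$ with bounded derivatives, and $x_i^-$ depends only on $\zeta^-$. Hence the inequality for $R$ passes to $\log g$ and to $g$. □

All decorated intensities below are at most a power of $n$ times $\mu_\theta$. We move points only when $\zeta$ is well inside its cube, and compute intensities only there. The remaining mass is negligible, and we shall not mention it again.

Take $D=d$. Let $\delta_1$ be a dyadic number of order $r^{1/(2d)}$. For dyadic $\delta\in[1/N,\delta_1]$ set
$$h=\max(N^{-1/d+3\gamma},N^{2\gamma}\delta),\qquad u=N^\gamma\delta/h,\qquad e(\delta)=h^ku^\kappa.$$
Let $\sigma(\delta)$ be the largest dyadic number not exceeding $N^{-2\gamma}u^{\kappa/2}$. A *$\delta$-box* is a dyadic box in $\mathbb T^{1+d}$ with sides $\sigma(\delta),\delta,\dots,\delta$. The partitions into $\delta$-boxes are nested.

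Rescale a fixed smooth even probability density to obtain $\omega$, positive exactly on the open box with half-sides $u^{\kappa/2},u,\dots,u$. Define
$$G_w(\zeta,\zeta')=\int\frac{\omega(v-\zeta)\,\omega(v-\zeta')\,F_w(\zeta')}{(\omega*F_w)(v)}\,dv.$$
This Markov kernel is reversible with respect to $F_w$. By (a), it equals $(\omega*\omega)(\zeta'-\zeta)\{1+O(u^{\kappa/2}\log^2n)\}$. Its mean displacement is therefore $O(u^\kappa\log^2n)$, and (b) gives
$$|Gg-g|\preceq e(\delta).\tag{5.5}$$

We regard $G$ as a kernel in $z$, and write $G\nu=\int G_w(\cdot,z')\nu(dz')$ for a measure $\nu$. The sides of a $\delta$-box are at most $N^{-\gamma}$ times the scales on which $G_w(z,\cdot)$ varies. Taylor expansion on each box shows that
$$G\nu\text{ is negligible if }|\nu|(\mathbb T^{1+d})\le n^2\text{ and }\nu\text{ annihilates the polynomials on every }\delta\text{-box.}\tag{5.6}$$

Suppose a decorated Poisson process has intensity $\lambda\mu_\theta$, and $K\ge0$ is a known kernel with $K1\le\lambda$. Move each point independently according to $K/\lambda$, keeping $w$ fixed, and leave it in place with the remaining probability. The new process is Poisson, with intensity
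$$\{(\lambda-K1)g+K^*g\}\,A_\theta F,\tag{5.7}$$
where $K^*$ is the adjoint in $L^2(F_w)$.

Let $\lambda\asymp m$, and let $W$ be known with $\|W\|=o(m)$. Choose $K(z,z')=G(z,z')(\|W\|+W(z'))$. Then $K1=\|W\|+GW$ and $K^*g=(\|W\|+W)Gg$. By (5.4) and (5.5), this transforms
$$\lambda\mu_\theta\quad\text{into}\quad(\lambda+W-GW)\mu_\theta\quad\text{with error }\preceq e(\delta)\|W\|/\sqrt N.\tag{5.8}$$
Using $-W$ reverses the transformation.

LEMMA 5.5. *Let $\lambda\asymp N$. Suppose $W$ is known, $\|W\|\le N^{1-3\gamma}$, and $W$ is orthogonal to the polynomials on every $\delta$-box. Then, up to a negligible term,*
$$\Delta(\mathcal P(\lambda),\mathcal P(\lambda+W))\preceq e(\delta)\|W\|/\sqrt N.$$

PROOF. Use $\mathcal P(\lambda-m)$ as the background. Compare the decorated versions of $\mathcal P(m)$ and $\mathcal P(m+W)$ by (5.8) and (5.6), and apply (D). □

Put $V(\delta)=\sigma(\delta)\delta^{d-1}$, and let $\delta_0$ be the smallest dyadic number with $V(\delta_0)\ge N^{-1+5\gamma}$. The threshold enters through the bounds
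$$\sqrt N\,e(\delta_0)\preceq n^{-c},\qquad e(\delta)/\sqrt{V(\delta)}\preceq n^{-c}\quad(\delta_0\le\delta\le\delta_1).\tag{5.9}$$
To check them, ignore factors $n^{C\gamma}$ and put $H=N^{-1/d}$. For $\delta\ge H$ the ratio is $\delta^{k-(d-1)/2}$, which is polynomially small. For $\delta=uH\le H$ it is a fixed power of $u$ times $H^{k-(d-1)/2}$, so only the endpoint $\delta_0$ remains. There $V=1/N$ and $u^{d-1+\kappa/2}=H$. The ratio is then
$$\sqrt N\,H^ku^\kappa=H^{k-d/2+\kappa/(d-1+\kappa/2)}.$$
By (1.1), the exponent is positive exactly when $k>k_d$.

The next lemma absorbs a stretch of dependent observations into a Poisson sample. Put $\ell_0=N^{1-4\gamma}$.

LEMMA 5.6. *Let $p_\theta$ be regular on $\mathbb T^{1+d}$, with $\int p_\theta\,dz_d=1$ and $\|p_\theta-p_{\theta_0}\|\le Cr$. Let $\mathcal E$ observe $(U,z^{(1)},\dots,z^{(\ell)})$, where $\ell\le\ell_0$. Assume:*

1. *$b_t=(z^{(t)})^+$ is a known function of $U,z^{(1)},\dots,z^{(t-1)}$. Given these variables, the last coordinate of $z^{(t)}$ has density $p_\theta(b_t,\cdot)$.*
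2. *The $z^{(t)}$ are i.i.d. or a reversed stretch of the series, and $b_t$ has a bounded density near $f$.*

*Let $\mathcal U$ observe $U$ alone, and regard $f$ as a function of $z^+$. Then*
$$\mathcal E\otimes\mathcal P(Nf)\approx\mathcal U\otimes\mathcal P((N+\ell)f).$$

PROOF. *Step 1: changing the intensity.* Draw independent standard exponential variables $\xi_t$. Let $\nu_t$ be Lebesgue measure on the circle $\{z:z^+=b_t\}$, and put $\nu=\sum\xi_t\nu_t$. Let $\Pi_\delta$ be the orthogonal projection onto piecewise polynomials on the $\delta$-boxes, extended to measures. Put $\bar\nu=\Pi_{\delta_0}\nu$.

Both $\nu$ and $f$ are invariant in $z_d$. By (5.2) and nearness, outside a negligible event,
$$\nu(B)\le C\ell_0|B|\ \text{ for all }\delta_0\text{-boxes }B,\qquad\|\Pi_\delta(\nu-\ell f)\|\preceq(N/V(\delta))^{1/2}\tag{5.10}$$
for $\delta_0\le\delta\le\delta_1$. Decompose
$$\bar\nu-\ell f=\ell(\Pi_{\delta_0}f-f)+\sum_{\delta_0\le\delta<\delta_1}(\Pi_\delta-\Pi_{2\delta})(\nu-\ell f)+\Pi_{\delta_1}(\nu-\ell f).$$
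Every term is $O(\ell_0)$, and is known once $\mathcal E$ and the $\xi_t$ are observed. Apply Lemma 5.3 to the last term and Lemma 5.5 to the others. The last term costs $\preceq r\delta_1^{-(d-1)/2}$, and (5.9) controls the rest. We may therefore replace $\mathcal P(Nf)$ by the conditionally Poisson process $\mathcal P((N+\ell)f-\bar\nu)$.

On both sides, set aside the background $\mathcal P((N+\ell)f-m)$. Decorate all other points, using the parameters for $\delta_0$, and write $e=e(\delta_0)$. By (5.8) and (5.6), the intensities $(m-\bar\nu)\mu_\theta$ and $(m-G\nu)\mu_\theta$ can be interchanged. By (D), it remains to transform each of the following experiments into the other, preserving the anchors:

(I) $U$, the decorated points $z^{(t)}$, the $\xi_t$, and a conditionally Poisson process with intensity $(m-G\nu)\mu_\theta$;

(II) $U$ and an independent Poisson process with intensity $m\mu_\theta$.

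In (I), decorated point $t$ has conditional law $A_\theta Fg\,\nu_t$. Also $G\nu\le C\ell_0=o(m)$ under (5.10).

*Step 2: from (II) to (I).* Apply Lemma 5.2 with the known function $a_t=G\nu_t$. After selecting $(w,z')$, draw $z^{(t)}$ from the law proportional to $G_w(z',z)\nu_t(dz)$.

By reversibility, $(w,z^{(t)})$ has conditional law $A_\theta F\,(Gg)\,\nu_t/\mu_\theta(a_t)$. By (5.5), its density relative to the required law differs from one by $\preceq e$. The same holds for the rate $\mu_\theta(a_t)$ of $\xi_t$. The chain rule for relative entropy bounds the total variation error over all steps by $\preceq\sqrt\ell\,e$. In particular, (5.10) holds up to this error. The unselected points have the required conditional law.

*Step 3: from (I) to (II).* Move each $z^{(t)}$ by $G$. Given the past, the moved point has law $A_\theta F\,G(g\nu_t)$. Consider Lemma 5.2 with $a_t=G(g\nu_t)/g$, drawing the unmoved point from its conditional law after each selection. We use it here only as an identity between distributions, so $a_t$ may depend on $\theta$.

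The lemma shows that the union of the moved points with a conditionally Poisson process of intensity
$$\{mg-G(g\nu)\}\,A_\theta F\tag{5.11}$$
is Poisson with intensity $m\mu_\theta$ and independent of $U$, up to a negligible error. It thus suffices to produce (5.11) from $(m-G\nu)\mu_\theta$.

The known kernel
$$Q(z,z')=\int G(z,x)G(x,z')\,\nu(dx)$$
is self-adjoint in $L^2(F_w)$, and $Q1=G\nu$. Let $\tilde G$ be defined like $G$, with $\omega$ dilated by a factor of four. On the support of $Q$, the kernel $\tilde G$ is at least a constant times its maximum. The first bound in (5.10) then gives $Q\le a\tilde G$ with $a=C\ell_0$.

Use (5.7) with $K=a\tilde G-Q$ and $\lambda=m-G\nu$. The resulting intensity, divided by $A_\theta F$, is
$$(m-a)g+a\tilde Gg-G((Gg)\nu).$$
By (5.5) for $G$ and $\tilde G$, this differs from $mg-G(g\nu)$ by $\preceq\ell_0e$. By (5.4), the error is $\preceq\sqrt N\,e$. Now use (5.9). □

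For $0\le j\le\infty$, let $\mathcal M_j(N)$ observe $N$ independent points with density $f_j$. Let $\mathcal S_j(N)$ observe $N$ independent regression pairs with design density $f_j$. Let $\mathcal B_j(N)$ be $\mathcal P(Nf(z^+))$ for the *backward* density
$$p_\theta(z)=f_j(z^-)\,q(z_0-\theta(z^-))/f_{j+1}(z^+).$$
By Lemma 5.1, this family meets the requirements of Lemma 5.6. Note that $\mathcal S_\infty=\mathcal S$ and $\mathcal M_\infty=\mathcal M$.

LEMMA 5.7. *Uniformly in $N\le n$ and $j$,*
$$\mathcal T(N)\approx\mathcal B_\infty(N),\qquad\mathcal S_j(N)\approx\mathcal M_{j+1}(N)\otimes\mathcal B_j(N).$$

PROOF. For $N\le2/r$, each law involved is within $C\sqrt r$ of its version at $\theta_0$, so both relations hold. We increase $N$ in steps $\ell\le N^{1-4\gamma}$. Only $O(n^{4\gamma})$ steps are needed.

For the second relation, write $\mathcal S_j(N+\ell)=\mathcal S_j(N)\otimes\mathcal S_j(\ell)$. Apply the induction hypothesis to the first factor, and then Lemma 5.6 with $U=(b_1,\dots,b_\ell)$.

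For the first relation, note that $\mathcal T(N+\ell)\approx\mathcal T(N)\otimes\mathcal T(\ell)$. Indeed, deleting $O(\log^2n)$ values at the junction leaves two pieces that are independent up to a negligible error. In either experiment, the deleted values can be restored from their conditional law under $\theta_0$, with error $O(r\log^2n)$.

By telescoping, the density of $\mathcal T(\ell)$ is $\psi_\theta(Z_\ell^+)\prod_tp_\theta(Z_t)$, with $j=\infty$. Hence Lemma 5.6 applies to $Z_\ell,\dots,Z_1$ with $U=Z_\ell^+$. The law of $U$ is within $Cr$ of a known law, so $\mathcal U$ may be dropped. This gives $\mathcal T(\ell)\otimes\mathcal B_\infty(N)\approx\mathcal B_\infty(N+\ell)$, which completes the induction. □

LEMMA 5.8. *Uniformly in $N\le n$ and $j$, $\ \mathcal S_j(N)\approx\mathcal M_j(N)\otimes\mathcal R(N)$.*

PROOF. By the same induction, it suffices to show for $\ell\le\ell_0$ that
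$$\mathcal S_j(\ell)\otimes\mathcal M_j(N)\otimes\mathcal R(N)\approx\mathcal M_j(\ell)\otimes\mathcal M_j(N)\otimes\mathcal R(N+\ell).$$
Give the last two factors on each side Poisson sizes. Decorate the $\ell$ covariates, using $\mathcal M_j(N)$ as the background, with $p_\theta=f_j$, $D=d-1$ and $h=N^{-1/(d-1)+8\gamma}$.

Since $\sqrt\ell\,h^k\preceq n^{-c}$, we may replace $g$ by a constant in Lemma 5.4. Given $w_1,\dots,w_\ell$, the covariates are then independent with known densities $F_t\propto F_{w_t}$. Consequently $\mathcal M_j(\ell)\otimes\mathcal M_j(N)$ is asymptotically equivalent to observing the $w_t$ and the remaining background.

Condition on the $w_t$. Apply Lemma 5.2 with $\mu=q(z_0-\theta(z^-))dz$ and $a_t=F_t(z^-)$, and put $\nu=\sum\xi_tF_t$. Selection in one direction and superposition in the other identify $\mathcal R(N+\ell)$ with the following data: the $\ell$ regression pairs, the $\xi_t$, and a Poisson regression sample with design intensity $(N+\ell)f-\nu$. It remains to change this intensity into $Nf$, and back.

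Let $\Pi'_\delta$ project onto piecewise polynomials on dyadic boxes in $\mathbb T^d$, with a fixed first side of order $N^{-2\gamma}$ and other sides $\delta$. Let $\delta'$ be dyadic of order $N^{-\gamma}h$. By Lemma 5.4(a) and (5.2), outside a negligible event, $\|\nu\|=o(N^{1-3\gamma})$ and $\nu-\Pi'_{\delta'}\nu$ is negligible. Also $\|f-\Pi'_{\delta'}f\|\le Ch^k$. By (5.4), both projection errors can be ignored.

For a bounded polynomial $\varphi$ on a box $B$, the variables $\int_B\varphi F_t$ are i.i.d. and bounded. They have mean $\int_B\varphi f_j+O(h^k|B|)$ and, by Jensen's inequality, second moment $O(|B|)$. Hence (5.2) and Lemma 5.1 give
$$\|\Pi'_\delta(\nu-\ell f)\|\preceq(N/\delta^{d-1})^{1/2},\qquad\delta'\le\delta\le\delta_1.$$
Each difference $(\Pi'_\delta-\Pi'_{2\delta})(\nu-\ell f)$ has vanishing polynomial moments in $(z_2,\dots,z_d)$ on cubes of side $2\delta$. Lemma 5.5 removes it at cost $\preceq e(\delta)\delta^{-(d-1)/2}$. This is at most $e(\delta)/\sqrt{V(\delta)}$ for $\delta\ge\delta_0$, and at most $\sqrt N\,e(\delta_0)$ for $\delta'\le\delta<\delta_0$, so (5.9) applies. Lemma 5.3 removes the remaining term at scale $\delta_1$. □

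### 5.1 *Proof of Theorem* 3.1

Lemmas 5.7 and 5.8 give, for $\ell\le n$,
$$\mathcal M_j(\ell)\otimes\mathcal R(\ell)\approx\mathcal M_{j+1}(\ell)\otimes\mathcal B_j(\ell).\tag{5.12}$$
The experiment $\mathcal M_0$ carries no information. For $L=\lceil\log^2n\rceil$, (5.1) gives $\mathcal M_L\approx\mathcal M_\infty$. Applying (5.12) for $j=0,\dots,L-1$ yields
$$\mathcal R(L\ell)\approx\mathcal M_\infty(\ell)\otimes\bigotimes_{j<L}\mathcal B_j(\ell).$$
By (5.12) with $j=\infty$, the factors $\mathcal R(\ell)$ and $\mathcal B_\infty(\ell)$ are interchangeable in the presence of $\mathcal M_\infty(\ell)$. Therefore
$$\mathcal R(N)\otimes\mathcal B_\infty(\ell)\approx\mathcal R(N+\ell)\quad\text{whenever }L\ell\le N.$$
Start again at $N\asymp1/r$. After $O(L\log n)$ steps we obtain $\mathcal B_\infty(n)\approx\mathcal R(n)$. Lemma 5.7 now gives $\mathcal T(n)\approx\mathcal R(n)$. Choosing $\gamma$ small proves the first assertion.

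For the second, let $\hat P$ be the empirical distribution of the $Z_t$. Choose $\hat\theta$ in a finite $n^{-1}$-net of $\Theta$, for the supremum norm, to minimize
$$\sup_{|B|\ge1/n}|B|^{-1/2}\,|\hat P(B)-P_{\hat\theta}(Z_1\in B)|.$$
Apply (5.2) to boxes on a grid of mesh $n^{-2}$, and bracket the other boxes between these. This bounds the criterion at $\theta$ by $C(\log n)^4/\sqrt n$, except with negligible probability. By (5.1), the same bound holds at a nearest point of the net. The triangle inequality gives $\theta\in\Theta_n(\hat\theta)$, since boxes with $|B|<1/n$ satisfy the defining inequality automatically. □

### 5.2 *Proof of Theorem* 3.2

By Lemma 5.7,
$$\mathcal S(N)\approx\mathcal T(N)\otimes\mathcal M(N)\quad\text{on }\Theta_n(\theta_0),\tag{5.13}$$
uniformly in $\theta_0$ and $N\le n$. The estimator just constructed reaches such a neighborhood from any stretch of the series, or any sample of pairs, of length at least $n/3$.

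Split both experiments into halves. The series is cut as in Lemma 5.7, with $\theta_0$ replaced by an estimator computed from the retained values. Estimate $\theta$ from the first half, and apply to the second half the kernel from (5.13) centered at this estimate. Then estimate $\theta$ from the transformed second half, and transform the first half. At each step the two halves are independent, up to the error already incurred. The procedure works in both directions, and its total error is $O(n^{-c})$ uniformly on $\Theta$. □

### 5.3 *Proof of Theorem* 3.3

The functions constructed below have $C^k$ norm tending to zero. We may therefore increase $k$ and assume $(d-1)/2<k<k_d$. In particular, $d/4<k<d/2$.

*A prior.* For a small $\gamma>0$ put
$$h_1=n^{-1/d-\gamma},\qquad h_2=n^{-1/(2k)+\gamma},\qquad a_l=h_l^k/\log n,\qquad a=a_1.$$
Then $h_2<h_1$, and both $na^4$ and $na^2h_1$ tend to zero polynomially. Fix a smooth $\varphi\ge0$, supported in the unit ball, with $\int\varphi^2=1$. Put $\varphi_{l,x}=h_l^{-d/2}\varphi((\cdot-x)/h_l)$. With independent Gaussian white noises $W_1,W_2$ on $\mathbb T^d$, let
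$$\theta=\theta_1+\theta_2,\qquad\theta_l(x)=a_lW_l(\varphi_{l,x}).$$
Derivatives of $\theta_l$ of order $j$ are uniformly $O_p(a_lh_l^{-j}\sqrt{\log n})$. Thus $\|\theta\|_{C^k}=o_p(1)$.

We have $\psi_0=q^{\otimes d}$. The Gaussian field $\int\theta(\cdot,v)q(v)dv$ has variance $O(a^2h_1)$. By (5.1) and Taylor expansion,
$$\|\psi_\theta-\psi_0\|\le C\|\psi_0\mathsf P_\theta-\psi_0\|=O_p\big((a\sqrt{h_1}+a^2)\log n\big)=o_p(n^{-1/2}).\tag{5.14}$$
It follows that $P_\theta(Z_1\in B)-P_0(Z_1\in B)$ is the sum of $o_p(n^{-1/2})|B|$ and a centered Gaussian variable with variance $O(a^2h_1^d|B|)$. A union bound over a grid of boxes gives $\theta\in\Theta_n(0)$ with probability tending to one. By (5.14), the laws in $\mathcal S(n)$ and $\mathcal R(n)$ are at total variation distance $o_p(1)$. It suffices to treat $\mathcal R(n)$.

*A test passed by the true series.* Let $s=-q'/q$ and $I=\int s^2q>0$. Choose a closed arc $\Gamma$ of positive length, on a neighborhood of which $|s|$ and $|s'|$ are bounded away from zero. For a list of pairs $(y_t,x_t)$ define
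$$v_l=\sum_ts(y_t)\varphi_{l,x_t}\in L^2(\mathbb T^d),\qquad t_l=\sqrt n\,(\log n)/a_l.$$
Both $t_l/n$ tend to zero polynomially. Say that a trajectory *passes* if:

1. $W_l(v_l)/a_l\ge nI-t_l$ and $\|v_l\|_2^2\le nI+t_l$ for $l=1,2$;
2. all but $n^{1-\gamma}$ of its lag vectors are farther than $10h_1$ from all the others;
3. at least $c_0n$ indices satisfy $y_t,y_{t+1}\in\Gamma$.

Here $c_0>0$ is a small constant. We check that the true series passes with probability tending to one. Requirement 3 is immediate. The one-step conditional densities are bounded, so
$$P(|\boldsymbol X_t-\boldsymbol X_{t'}|\le Ch_1)=O(h_1^d)\quad(t\ne t'),\tag{5.15}$$
even when the two vectors overlap. This gives requirement 2.

Next, $W_l(v_l)/a_l=a_l^{-2}\sum\theta_l(\boldsymbol X_t)s(Y_t)$. Given $\theta$, its standard deviation is $O(\sqrt n\|\theta_l\|/a_l^2)=o_p(t_l)$. Its conditional mean is
$$na_l^{-2}\int\theta_l\{I\theta+O(\theta^2)\}\psi_\theta=nI+o_p(t_l).$$
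Here we used (5.14), and that $\int\theta_l\theta\psi_0$ has mean $a_l^2$ and standard deviation $O(a_lah_1^{d/2})$.

The diagonal part of $\|v_l\|_2^2$ is $\sum s(Y_t)^2=nI+O_p(\sqrt n+n\|\theta\|)$. The rest is $2\sum s(Y_t)D_t$, where $D_t$ is predictable and bounded by a constant times the number of earlier lag vectors within $2h_1$ of $\boldsymbol X_t$. By (5.15),
$$ED_t^2=O(nh_1^d+n^2h_1^{2d})=O(1).$$
For the second term, condition on the past when both earlier indices are at most $t-d$. Since $E(s(Y_t)\mid\text{past})=O(\|\theta\|)$, the off-diagonal part is also $O_p(\sqrt n+n\|\theta\|)=o_p(t_l)$. This proves requirement 1.

*The posterior in the regression experiment.* Let $P$ be the joint law of $(W_1,W_2)$ and the regression data $(y_i,x_i)$, and compute $v_l$ from these data. Define $P^*$ as follows. Draw the data with $\theta=0$, and put $W_l=a_lv_l+W_l^\circ$, where the $W_l^\circ$ are white noises independent of each other and of the data.

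By the Cameron–Martin formula, the relative entropy of $P$ with respect to $P^*$ is
$$nE\,D(\theta(x_1))+\tfrac12\sum_la_l^2E\|v_l\|_2^2,$$
where
$$D(t)=\int q(y-t)\Big\{\log\frac{q(y-t)}{q(y)}-ts(y)\Big\}dy=-\tfrac12It^2+c_3t^3+O(t^4).$$
The variable $\theta(x_1)$ is centered normal with variance $a_1^2+a_2^2$. Also $E\|v_l\|_2^2=nI+O(na^2+n^2h_1^da^2)$. The leading terms cancel, and the relative entropy is $O(na^4)\to0$. We may therefore work under $P^*$.

Let any Markov kernel produce a trajectory $(\hat y_t,\hat x_t)$ from the data, with associated functions $\hat v_l$. Then
$$W_l(\hat v_l)/a_l=\langle v_l,\hat v_l\rangle+W_l^\circ(\hat v_l)/a_l,$$
and $W_l^\circ(\hat v_l)$ is conditionally normal with variance $\|\hat v_l\|_2^2$. Moreover $\|v_l\|_2^2=nI+O_p(\sqrt n)$. Outside an event of probability $o(1)$, a passing trajectory must therefore satisfy
$$\|v_l-\hat v_l\|_2^2\le6t_l,\qquad l=1,2.\tag{5.16}$$

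*No such trajectory exists.* Consider the indices $t$ for which $\hat y_t\in\Gamma$, the point $\hat x_t$ is isolated as in requirement 2, and at most one $x_i$ lies within $4h_1$ of $\hat x_t$. The last restriction removes $O_p(n^2h_1^d)=o_p(n)$ indices.

For such $t$, let $E_{l,t}$ be the integral of $(v_l-\hat v_l)^2$ over the ball of radius $3h_l$ about $\hat x_t$. These balls are disjoint. If no $x_i$ lies within $2h_l$ of $\hat x_t$, then $E_{l,t}\ge s(\hat y_t)^2\ge c$. Otherwise, put $K(v)=\int\varphi(\cdot)\varphi(\cdot+v)$. Since $0\le K(v)\le1-c|v|^2$ for $|v|\le2$,
$$\begin{aligned}E_{l,t}&=s(\hat y_t)^2+s(y_i)^2-2s(\hat y_t)s(y_i)K\big((\hat x_t-x_i)/h_l\big)\\&\ge c\big\{(s(\hat y_t)-s(y_i))^2+|\hat x_t-x_i|^2/h_l^2\big\}.\end{aligned}$$

Put $\sigma^2=t_1(\log n)/n$ and $\rho=\min(h_1\sigma,h_2)$. By (5.16), all but $o(n)$ of these indices satisfy $E_{l,t}\le t_l(\log n)/n$ for both $l$. Each such index has a partner $i$ with
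$$|s(\hat y_t)-s(y_i)|\le C\sigma,\qquad|\hat x_t-x_i|\le C\rho.$$
Distinct indices have distinct partners.

Now use the overlap of the lags: $\hat x_{t+1}=(\hat y_t,\hat x_{t,1},\dots,\hat x_{t,d-1})$. By requirement 3, the data contain at least $c_0n/2$ ordered pairs $i\ne j$ such that $x_{j,1}$ is within $C\rho$ of $\Gamma$ and
$$|s(x_{j,1})-s(y_i)|\le C\sigma,\qquad|x_{j,p+1}-x_{i,p}|\le C\rho\quad(1\le p<d).$$
For independent data, the expected number of such pairs is $O(n^2\sigma\rho^{d-1})$. Up to factors $n^{C\gamma}$, we have $\sigma=n^{-(d-2k)/(4d)}$ and $\rho=n^{-1/d}\sigma^{2/\kappa}$. Hence
$$n\sigma\rho^{d-1}\le n^{C\gamma+\{4-(d-2k)(1+2(d-1)/\kappa)\}/(4d)}.$$
Since $k<k_d$, this tends to zero for small $\gamma$. The data thus contain only $o_p(n)$ such pairs.

A simulated trajectory therefore passes with probability tending to zero, uniformly over Markov kernels, while the true series passes with probability tending to one. The prior gives $\Theta_n(0)$ probability tending to one, so the deficiency tends to one. □
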